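\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}

\title{A deterministic construction of almost maximally entangled tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random tensors in $(\C^n)^{\otimes k}$ have nearly maximal geometric entanglement, and Derksen and Makam asked for explicit tensors with this property. For fixed $n$, we construct integer tensors with entanglement at least $k\log_2(n)-\log_2(k)-(\log k)^{o(1)}$. The first two terms are best possible. A deterministic algorithm lists all $n^k$ entries in time $n^kk^{O(1)}$, and finds a description of $k^{O(1)}$ bits in time $2^{o(k)}$. We do not achieve time polynomial in $k$. The main step is the construction of a linear map into dimension $k^{1+o(1)}$ that nearly preserves the length of every pure tensor.
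\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Equip $(\C^n)^{\otimes k}$ with its standard hermitian form, linear in the first argument. Tensors $v_1\otimes\dots\otimes v_k$ are called \emph{pure}. The \emph{spectral norm} $\|T\|_\sigma$ is the largest value of $|\langle v,T\rangle|$ for a pure tensor $v$ of length one. Its dual is the \emph{nuclear norm} $\|T\|_\star$. Each norm gives a way to measure entanglement, see \cite{WG,DFLW}.

\begin{definition}
For a nonzero tensor $T$, put
$$
E(T)=-2\log_2\frac{\|T\|_\sigma}{\|T\|}\qquad\text{and}\qquad F(T)=2\log_2\frac{\|T\|_\star}{\|T\|}.
$$
\end{definition}

We have $0\le E(T)\le F(T)$, and $E$ is known as the geometric measure of entanglement. Gross, Flammia and Eisert \cite{GFE} showed that most states of $k$ qubits have $E\ge k-O(\log k)$, and that such states are useless for measurement-based computation. Low \cite{Low} obtained similar bounds for states sampled from designs. Derksen and Makam \cite[Corollary 1.6]{DM} proved that for $k\ge21$ some tensor satisfies
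\begin{equation}\label{eq:DM}
E(T)\ge(k-1)\log_2(n)-\log_2(k)-\log_2(\ln k)-2.
\end{equation}

None of these arguments exhibits a particular tensor. Derksen and Makam compared this to the search for explicit tensors of high rank, and posed the construction of explicit highly entangled tensors as \cite[Problem 1.8]{DM}. Their example is a determinant with its factors split into smaller ones, a state also studied by Bravyi \cite{Bravyi}. For fixed $n$ it has entanglement $k\log_2(n)-\Theta(k/\log k)$.

\subsection{Explicit tensors}

We call a family of integer tensors \emph{explicit} if a deterministic algorithm lists the entries in time polynomial in their number. For tensors of order three, this is the notion used for border rank in \cite{LM,Lovitz}. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$. There is a deterministic algorithm which, given $n,k\ge2$ with $nk$ sufficiently large, runs in time $2^{O(nk/\log^c(nk))}$ and returns a description of a nonzero integer tensor $T\in(\C^n)^{\otimes k}$ with
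$$
E(T)\ge(k-1)\log_2(n)-\log_2(k)-\eta(nk),
$$
where
$$
\eta(x)=2^{O(\sqrt{\log\log x\,\cdot\,\log\log\log x})}=(\log x)^{o(1)}.
$$
The description has $(nk)^{O(1)}$ bits, and any entry of $T$ can be computed from it in time $(nk)^{O(1)}$. The implied constants depend only on $c$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $n\ge2$ be fixed, or more generally let $n\le(\log k)^{O(1)}$. Then there are explicit tensors $T_k\in(\C^n)^{\otimes k}$ with
$$
F(T_k)\ge E(T_k)\ge k\log_2(n)-\log_2(k)-(\log k)^{o(1)}.
$$
All the entries of $T_k$ can be listed in time $n^kk^{O(1)}$.
\end{corollary}

Only the last term in these bounds can be improved, even by tensors that are not explicit. This is shown by the next proposition. We include its short proof for completeness and make no claim of priority for it.

\begin{proposition}\label{prop:upper}
For $n\ge2$, every nonzero $T\in(\C^n)^{\otimes k}$ satisfies
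$$
E(T)\le F(T)\le(k-1)\log_2(n)-\log_2(k)+\log_2(2e).
$$
\end{proposition}

Let us compare Corollary~\ref{cor:main} with direct derandomization, for fixed $n$. The proof of \eqref{eq:DM} uses a net of $k^{\Theta(k)}$ pure tensors, which is superpolynomial in $n^k$. In polynomial time one can only run through the net for a block of $O(k/\log k)$ factors. The tensor product of the resulting blocks falls short of $k\log_2(n)$ by order $\log^2k$.

Two limitations should be kept in mind. The error term $\eta$ is larger than the term $\log_2(\ln k)$ in \eqref{eq:DM}. Also, although our tensors have short descriptions, we cannot find these in time polynomial in $k$.

\begin{problem}
For fixed $n$, find tensors with $E\ge k\log_2(n)-O(\log k)$ whose individual entries can be computed in time $k^{O(1)}$ with no preprocessing.
\end{problem}

\subsection{Embeddings of pure tensors}

Our tensor will be one row of a matrix that treats all pure tensors alike.

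\begin{definition}
A linear map $\Phi:V_1\otimes\dots\otimes V_j\to W$ of Hilbert spaces is a \emph{$\delta$-embedding} if
$$
e^{-\delta}\|v\|\le\|\Phi(v)\|\le e^{\delta}\|v\|
$$
for every pure tensor $v$. For $j=1$ this is a condition on all vectors.
\end{definition}

The kernel of an embedding $(\C^n)^{\otimes k}\to\C^m$ misses the Segre variety, so $m\ge k(n-1)+1$. We come close to this dimension. The networks in the next statement are trees of linear and bilinear maps, see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:embed}
Fix an integer $c\ge1$. Given $n,k\ge2$ with $nk$ sufficiently large, one can deterministically find, in time $2^{O(nk/\log^c(nk))}$, a network of size $(nk)^{O(1)}$ for a $(\log_2 nk)^{-c}$-embedding $(\C^n)^{\otimes k}\to\C^m$. Here $m\le nk\cdot2^{\eta(nk)}$, with $\eta$ of the order given in Theorem~\ref{thm:main}.
\end{theorem}

Here is the idea. We can afford an exhaustive search in a dimension $t$ slightly below $nk$. It embeds each block of factors into $\C^{At}$, where $A$ is small, and it provides an embedding of $\C^t\otimes\C^t$. If we used the latter to merge $r$ blocks and left the factors $\C^A$ untouched, the excess $A$ would grow to at least $A^r$.

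Instead we compress each block from $\C^{At}$ to $\C^t$. No single linear map can do this faithfully, but in a suitable family of maps only a few fail on any given vector. We keep the index of the map in superposition, in $\log_2(r)+1$ auxiliary tensor factors. Before each block we apply a Hadamard matrix to one of these factors, in the order of the Gray code. This schedule forces every failure to be paid for by a small matrix entry, however far apart the failures are. As a result $A^r$ is replaced by $A^{O(\log r)}$, and we iterate.

Several ingredients come from elsewhere. Trees of random sketches for pure tensors appear in \cite{Ahle}. Section~\ref{sec:prelim} uses standard facts on sign matrices \cite{Ach,Ver} and their derandomization \cite{EIO}. Setting sparse vectors against a Hadamard matrix goes back to the uncertainty principle of \cite{DS}, and Indyk \cite{Indyk} used such principles for explicit embeddings. The idea of reusing registers in Gray code order is taken from the work of Cohen and Cohen \cite{CC} on Ta-Shma's small-bias sets \cite{TaShma}. Our contribution is the merging step of Section~\ref{sec:merge} and its iteration.

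\section{Preliminaries}\label{sec:prelim}

We write $[q]=\{1,\dots,q\}$, and $\|\cdot\|$ denotes the operator norm of a linear map. Error parameters given to an algorithm are reciprocals of integers. The constants $C_1,C_2,C_3$ are sufficiently large absolute integers.

A \emph{network} is a rooted tree of the following kind. Each input vector $v_i$ labels exactly one leaf, and any other leaf carries a standard basis vector. Each inner vertex applies a linear or bilinear map with integer coefficients to the values of its one or two children. The root then computes a linear function of $v_1\otimes\dots\otimes v_j$. We call it a network \emph{for} $\Phi$ if this function is a positive multiple of $\Phi$. Its \emph{size} is the number of bits needed to write it down, with all matrices given in full. By multilinearity, positive scalar factors at the vertices can be ignored.

We will often use the following consequence of the definition of an embedding.

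\begin{lemma}\label{lem:compose}
If $\Phi_i$ is a $\delta_i$-embedding into $W_i$ for $i\in[r]$, and $\Psi$ is a $\delta$-embedding of $W_1\otimes\dots\otimes W_r$, then $\Psi\circ(\Phi_1\otimes\dots\otimes\Phi_r)$ is a $(\delta+\sum_i\delta_i)$-embedding.
\end{lemma}

Let $G$ be an $m\times N$ matrix of independent uniform signs. For $0\ne u\in\C^N$ put
$$
Z_u=\frac{\|Gu\|^2}{m\|u\|^2}-1.
$$
This is an average of $m$ independent centered variables whose subexponential norms are bounded by an absolute constant. Bernstein's inequality \cite[Section 2.8]{Ver} gives an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:bern}
\Pr(|Z_u|\ge x)\le2\exp(-c_0m\min(x,x^2))\qquad(x>0).
\end{equation}
Integrating, we get $(\mathbb E Z_u^{2p})^{1/2p}=O(\sqrt{p/m})$ for integers $1\le p\le m$.

\begin{lemma}\label{lem:JL}
Let $\mathcal N$ be a finite set of nonzero vectors in $\Z[\sqrt{-1}]^N$, let $0<\eps\le1$, and let $m\ge C_1\eps^{-2}\log_2(2|\mathcal N|)$. In time polynomial in $m$ and the bit size of $\mathcal N$, one can find an $m\times N$ sign matrix with $|Z_u|\le\eps$ for all $u\in\mathcal N$.
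\end{lemma}

\begin{proof}
Put $p=\lceil\log_2(2|\mathcal N|)\rceil$. The moment bound gives
$$
\mathbb E\sum_{u\in\mathcal N}Z_u^{2p}\le|\mathcal N|(\eps/2)^{2p}\le\eps^{2p}.
$$
Fix the entries of $G$ one at a time, never increasing the conditional expectation of this sum. At the end, every term is at most $\eps^{2p}$.

The conditional expectations can be computed exactly in polynomial time. Each coordinate $X$ of $Gu$ is a sum of independent variables. We obtain the moments $\mathbb EX^a\overline X^{\,b}$ for $a,b\le2p$ by adding one variable at a time and using the binomial theorem. The coordinates of $Gu$ are independent, so the same method then gives the moments of $Z_u$.
\end{proof}

The next proposition is the exhaustive search mentioned in the introduction.

\begin{proposition}\label{prop:search}
Let $n\ge2$, $j\ge1$ and $0<\delta\le1$, and put $w=nj\log_2(2nj)$. For any $m\ge C_2w/\delta^2$ one can find, in time $2^{O(w)}m^{O(1)}$, a network of size $m^{O(1)}$ for a $\delta$-embedding $(\C^n)^{\otimes j}\to\C^m$.
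\end{proposition}

\begin{proof}
Let $\mathcal G$ consist of the nonzero vectors in $\Z[\sqrt{-1}]^n$ whose coordinates have real and imaginary parts at most $8nj$ in absolute value. Then $|\mathcal G|^j=2^{O(w)}$. For a unit vector $v$, rounding $8njv$ gives $u\in\mathcal G$ with $\big\|v-u/\|u\|\big\|\le1/(4j)$.

Let $\mathcal N_i$ be the set of tensor products of $i$ elements of $\mathcal G$. Start with $\Psi_1=I$. For $i=2,\dots,j$, put
$$
\Psi_i=m_1^{-1/2}G_i\circ(\Psi_{i-1}\otimes I),
$$
where $G_i$ is given by Lemma~\ref{lem:JL} for the set $(\Psi_{i-1}\otimes I)(\mathcal N_i)$, rescaled to be integral, with error $\delta/(16j)$. It suffices that $G_i$ have $m_1=O(j^2w/\delta^2)=m^{O(1)}$ rows. Apply the lemma once more to $\Psi_j(\mathcal N_j)$, with error $\delta/16$ and $m$ rows, to obtain $\Phi=m^{-1/2}G\Psi_j$. The time and size are as claimed. Multiplying the errors, we find that $H=\Phi^*\Phi-I$ satisfies
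$$
|\langle Hu,u\rangle|\le\tfrac{\delta}{4}\|u\|^2\qquad(u\in\mathcal N_j).
$$

Let $\mu$ be the maximum of $|\langle Hv,v\rangle|$ over pure unit tensors. If we fix unit vectors in all factors but one, we get a hermitian form of norm at most $\mu$ in the remaining factor. Take a maximizer and replace its factors one at a time by nearby normalized elements of $\mathcal G$. Each replacement changes the value by at most $2\mu/(4j)$. Hence $\mu\le\delta/4+\mu/2$, so $\mu\le\delta/2$. Since $[1-\delta/2,1+\delta/2]\subseteq[e^{-2\delta},e^{2\delta}]$, the map $\Phi$ is a $\delta$-embedding.
\end{proof}

Next we find a family of maps that divide the dimension by $A$. Two features matter. The number of maps that fail on a given vector does not depend on the size of the family. Moreover, the maps act on a small tensor factor only, so they are cheap to find.

\begin{lemma}\label{lem:family}
Let $A\ge1$ be an integer, $0<\eps\le1/2$ and $K=C_3A/\eps^2$. Let $D\ge K$ and $b\ge C_3\eps^{-2}\log_2D$ be integers. In time $2^{O(DAb^2)}$ one can find $b\times Ab$ sign matrices $G_1,\dots,G_D$ such that the maps $P_y=b^{-1/2}G_y$ have the following properties. For every Hilbert space $W$ and every unit vector $x\in\C^{Ab}\otimes W$:
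\begin{enumerate}
\item $\|(P_y\otimes I)x\|^2\le2K$ for all $y$;
\item $e^{-\eps}\le\|(P_y\otimes I)x\|\le e^{\eps}$ for all but at most $2K$ values of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that the matrices can be chosen so that
\begin{equation}\label{eq:frame}
\Big\|\frac1K\sum_{y\in S}P_y^*P_y-I\Big\|\le\eps\qquad\text{for all $S\subseteq[D]$ with $|S|=K$}.
\end{equation}
Choose them at random. The unit sphere of $\R^{Ab}$ has a $1/4$-net of size at most $9^{Ab}$. The norm of a real symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For each $S$, stack the $G_y$ with $y\in S$ into a matrix with $Kb$ rows and apply \eqref{eq:bern}. The probability that \eqref{eq:frame} fails is at most
$$
2\,D^K\,9^{Ab}\exp(-c_0\eps^2Kb/4).
$$
Both $K\log_2D$ and $Ab$ are at most $\eps^2Kb/C_3$, so this is less than one. To find the matrices, try all $2^{DAb^2}$ choices and all sets $S$. Each test asks whether two rational matrices are positive semidefinite.

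The bound \eqref{eq:frame} persists after tensoring with the identity of $W$. So any $K$ of the numbers $\|(P_y\otimes I)x\|^2$ have their average in $[1-\eps,1+\eps]$. This proves (1). It also shows that fewer than $K$ of these numbers lie above this interval and fewer than $K$ lie below it. As $[1-\eps,1+\eps]\subseteq[e^{-2\eps},e^{2\eps}]$, we get (2).
\end{proof}

\section{Merging embeddings}\label{sec:merge}

Let $s\ge1$ and $r=2^s$, and let $q$ be a power of two. Put $Y=[q]^{s+1}$ and
$$
\mathcal H=\C^Y=(\C^q)^{\otimes(s+1)},
$$
with the factors numbered $0,\dots,s$. For $0<i<r$, let $\nu(i)$ be the exponent of the largest power of two dividing $i$, and put $\nu(0)=s$. Between any two odd multiples of $2^a$ lies a multiple of $2^{a+1}$. Hence \emph{on every interval in $\{0,\dots,r-1\}$, the function $\nu$ attains its maximum exactly once.}

Let $U_i$ be the unitary that applies the normalized Walsh--Hadamard matrix, with entries $\pm q^{-1/2}$, to factor $\nu(i)$ of $\mathcal H$. For $y\in Y$, let $\Pi_y$ be the projection onto the basis vector $e_y$. We use the same symbols for the induced operators on any space $\mathcal H\otimes W$.

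The following lemma is the heart of the construction.

\begin{lemma}\label{lem:gray}
Let $W_0,\dots,W_r$ be Hilbert spaces, and let $0<\gamma\le1/(2r)$. For $i\in[r]$ and $y\in Y$, let $N_{i,y}:W_{i-1}\to W_i$ be linear maps of norm at most $M$. Suppose that for each $i$, all but at most $L$ of them are $\gamma$-embeddings, where $L<|Y|$ and
$$
16LM\le\gamma\sqrt q.
$$
Put $N_i=\sum_y\Pi_y\otimes N_{i,y}$. Then for every $z\in Y$ and every unit vector $\xi\in W_0$,
$$
e^{-2r\gamma}\le\big\|N_rU_{r-1}\cdots N_2U_1N_1U_0(e_z\otimes\xi)\big\|\le e^{2r\gamma}.
$$
\end{lemma}

\begin{proof}
Call $y$ \emph{bad} for $i$ if $N_{i,y}$ is not a $\gamma$-embedding. Obtain $N_i'$ from $N_i$ by replacing each bad block with a block $N_{i,y}$ that is not bad. Then $N_i'$ is a $\gamma$-embedding on all vectors of $\mathcal H\otimes W_{i-1}$. The difference $N_i''=N_i-N_i'$ satisfies
\begin{equation}\label{eq:bad}
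N_i''=\sum_{y\text{ bad for }i}\Pi_yN_i''\Pi_y,\qquad\|N_i''\|\le2M.
\end{equation}

We claim that for $0\le i<j\le r$ and $y,y'\in Y$,
\begin{equation}\label{eq:gap}
\big\|\Pi_{y'}\,U_{j-1}N'_{j-1}\cdots U_{i+1}N'_{i+1}U_i\,\Pi_y\big\|\le q^{-1/2}e^{(j-i-1)\gamma}.
\end{equation}
Let $l$ be the unique point of $\{i,\dots,j-1\}$ where $\nu$ is largest, and put $a=\nu(l)$. Let $Q$ and $Q'$ be the projections that fix the coordinate in factor $a$ to be $y_a$ and $y'_a$ respectively. Then $\Pi_y=Q\Pi_y$ and $\Pi_{y'}=\Pi_{y'}Q'$. Both projections pass through each $N'$, since it is block diagonal. They also pass through each $U$ in the product other than $U_l$, since it acts on a different factor. So we may replace $U_l$ by $Q'U_lQ$ without changing the product. This operator has norm $q^{-1/2}$, which proves \eqref{eq:gap}.

Now substitute $N_i=N_i'+N_i''$ in the vector of the statement and expand. Put $\rho=r\gamma\le1/2$. The term with no $N''$ has length in $[e^{-\rho},e^{\rho}]$.

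Consider a term with $N''$ at the positions $i_1<\dots<i_p$, where $p\ge1$. By \eqref{eq:bad} it is a sum of at most $L^p$ products in which each $N''$ stands between two projections $\Pi_y$. The initial vector is fixed by $\Pi_z$. Hence \eqref{eq:gap} applies to each of the $p$ pairs $(0,i_1),(i_1,i_2),\dots,(i_{p-1},i_p)$. The operators after position $i_p$ have product of norm at most $e^{(r-i_p)\gamma}$. The term therefore has length at most $e^\rho\theta^p$, where $\theta=2LM/\sqrt q\le\gamma/8$. Together, all these terms have length at most
$$
e^\rho\big((1+\theta)^r-1\big)\le e^{1/2}(e^{\rho/8}-1)\le\rho/4.
$$
The lemma follows, since $e^{2\rho}-e^\rho\ge\rho$ and $e^{-\rho}-e^{-2\rho}\ge\rho/e$.
\end{proof}

\begin{proposition}\label{prop:merge}
Let $r=2^s$ with $s\ge1$, let $0<\eps\le1/(4r)$, and let $t$ be a power of two. Suppose we are given a network of size $(td)^{O(1)}$ for an $\eps$-embedding
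$$
B:\C^t\otimes\C^t\to\C^t\otimes\C^d.
$$
Let $A\ge1$ be an integer and $K=C_3A/\eps^2$. Let $q$ be the least power of two with $q\ge2^{10}K^3/\eps^2$, put $D=q^{s+1}$, and let $b$ be the least power of two with $b\ge C_3\eps^{-2}\log_2D$. If $b\le t$, then there is a $4r\eps$-embedding
$$
(\C^{At})^{\otimes r}\to\C^{A't},\qquad A'=Dd^r.
$$
A network of size $(A't)^{O(1)}$ for it can be found in time $2^{O(DAb^2)}+(A't)^{O(1)}$.
\end{proposition}

\begin{proof}
Identify $Y$ with $[D]$, and take the maps $P_y$ from Lemma~\ref{lem:family}. Since $b$ divides $t$, we have maps
$$
P_y\otimes I:\ \C^{At}=\C^{Ab}\otimes\C^{t/b}\longrightarrow\C^b\otimes\C^{t/b}=\C^t.
$$
Put $W_i=\C^t\otimes(\C^d)^{\otimes i}$. For $x\in\C^{At}$, define $N_{i,y}(x):W_{i-1}\to W_i$ by
$$
N_{i,y}(x)(\xi\otimes\omega)=B\big((P_y\otimes I)x\otimes\xi\big)\otimes\omega\qquad\big(\xi\in\C^t,\ \omega\in(\C^d)^{\otimes(i-1)}\big).
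$$
Let $N_i(x)=\sum_y\Pi_y\otimes N_{i,y}(x)$, fix $z\in Y$, and set
$$
\Psi(x_1\otimes\dots\otimes x_r)=N_r(x_r)U_{r-1}\cdots N_1(x_1)U_0(e_z\otimes e_1).
$$
This is linear in each $x_i$, and takes values in $\mathcal H\otimes W_r$, which has dimension $A't$. It is computed by the $r$ bilinear maps $(x,\zeta)\mapsto N_i(x)U_{i-1}\zeta$. Each has integer coefficients up to a positive scalar, so we get a network within the stated size and time.

Let $x_1,\dots,x_r$ be unit vectors. For fixed $u\in\C^t$, all singular values of $\xi\mapsto B(u\otimes\xi)$ lie between $e^{-\eps}\|u\|$ and $e^{\eps}\|u\|$. Tensoring with an identity does not change this. By Lemma~\ref{lem:family}, every $N_{i,y}(x_i)$ has norm at most $e^\eps\sqrt{2K}\le2\sqrt K$, and for each $i$ all but at most $2K$ of them are $2\eps$-embeddings on all vectors of $W_{i-1}$.

Apply Lemma~\ref{lem:gray} with $\gamma=2\eps$, $L=2K$ and $M=2\sqrt K$. Its hypotheses hold because $2K<D$ and $16LM=64K^{3/2}\le2\eps\sqrt q$. We conclude that $\Psi$ is a $4r\eps$-embedding.
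\end{proof}

\section{Proofs of the main results}

\subsection{The upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\|T\|=1$, and write $T_x$ for the entries, $x\in[n]^k$. Fix $x$, and let $g_x$ be the sum of $|T_{x'}|^2$ over the $k(n-1)$ indices $x'$ that differ from $x$ in exactly one place. For vectors $w_j\perp e_{x_j}$ with $\sum_j\|w_j\|^2=1$, consider the polynomial
$$
f(z)=\big\langle(e_{x_1}+zw_1)\otimes\dots\otimes(e_{x_k}+zw_k),T\big\rangle.
$$
We have $|f(0)|=|T_x|$, and the $w_j$ can be chosen so that $|f'(0)|^2=g_x$. On the unit circle,
$$
|f(z)|^2\le\|T\|_\sigma^2\prod_j(1+\|w_j\|^2)\le e\|T\|_\sigma^2.
$$
Parseval's identity gives $|T_x|^2+g_x\le e\|T\|_\sigma^2$. Summing over $x$, we get
$$
nk/2\le1+k(n-1)\le e\,n^k\|T\|_\sigma^2.
$$
Thus $\|S\|^2\le(2e\,n^{k-1}/k)\|S\|_\sigma^2$ for every tensor $S$. By duality, $\|T\|_\star^2\le2e\,n^{k-1}/k$. This is the bound on $F(T)$, and $E(T)\le F(T)$.
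\end{proof}

\subsection{The embedding}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Put $\lambda=\lceil\log_2(nk)\rceil$, and define
$$
\ell=(c+1)\lceil\log_2\lambda\rceil,\qquad s=\Big\lceil\sqrt{\ell\lceil\log_2\ell\rceil}\,\Big\rceil,\qquad h=\lceil\ell/s\rceil,
$$
$$
r=2^s,\qquad R=r^h,\qquad\eps=2^{-3\ell-4}.
$$
For large $nk$ we have $s\le\ell$. So $\lambda^{c+1}\le2^\ell\le R\le2^{2\ell}$ and $\eps\le1/(4r)$. Let $t$ be the power of two with
$$
nk/2^{\ell+1}<t\le nk/2^\ell,
$$
and let $d$ be the least power of two with $d\ge4C_2\lambda/\eps^2$. Then $d\ge2^{\ell+1}$ and $\log_2d=O(\ell)$.

\smallskip
\noindent\emph{The searches.} Put $j=\lceil k/R\rceil$. It suffices to embed $(\C^n)^{\otimes jR}$, as we can set the last $jR-k$ inputs equal to $e_1$. We first need $\eps$-embeddings
$$
\Phi_0:(\C^n)^{\otimes j}\to\C^{dt}\qquad\text{and}\qquad B:\C^t\otimes\C^t\to\C^{dt}.
$$
If $j=1$, let $\Phi_0$ be the inclusion, which is possible since $n<2^{\ell+1}t\le dt$. If $j\ge2$, then $nj\le2nk/R\le4t$, and we take $\Phi_0$ from Proposition~\ref{prop:search}. The same proposition gives $B$. In both applications $w\le4t\lambda$, so the dimension $dt$ is large enough. The time used is $2^{O(t\lambda)}=2^{O(nk/\lambda^c)}$.

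\smallskip
\noindent\emph{The dimensions.} Put $A_0=d$. For $0\le i<h$, let $q_i$, $D_i$, $b_i$ and $A_{i+1}=D_id^r$ be the numbers that Proposition~\ref{prop:merge} attaches to $A=A_i$. Write $a_i=\log_2A_i$. Since $q_i=O(A_i^3\eps^{-8})$, we have
$$
a_{i+1}=(s+1)\log_2q_i+r\log_2d\le6s\,a_i+O(r\ell).
$$
Also $a_0=O(\ell)$, and both $s$ and $h\log_2(6s)$ are $O(\sqrt{\ell\log\ell})$. Hence for all $i\le h$,
\begin{equation}\label{eq:excess}
a_i=O\big((6s)^hr\ell\big)\le2^{O(\sqrt{\ell\log\ell})}=\lambda^{o(1)}.
\end{equation}
In particular $A_i$, $D_i$ and $b_i$ are all at most $(nk)^{o(1)}$, while $t=(nk)^{1-o(1)}$. So $b_i\le t$ for large $nk$. Proposition~\ref{prop:merge} now provides $4r\eps$-embeddings
$$
\Psi_i:(\C^{A_it})^{\otimes r}\to\C^{A_{i+1}t}\qquad(0\le i<h)
$$
in total time $2^{(nk)^{o(1)}}+(nk)^{O(1)}$.

\smallskip
\noindent\emph{The tree.} Define $\Phi_{i+1}=\Psi_i\circ\Phi_i^{\otimes r}$. Then $\Phi_h$ maps $(\C^n)^{\otimes jR}$ to $\C^m$, where $m=A_ht\le nk\cdot2^{a_h}$. Since $\ell=O(\log\log nk)$, the bound on $m$ follows from \eqref{eq:excess}.

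The map $\Phi_h$ is made of $R$ copies of $\Phi_0$ and $\sum_{i=1}^hR/r^i\le2R/r$ copies of the maps $\Psi_i$. So it has a network of size $(nk)^{O(1)}$. By Lemma~\ref{lem:compose}, it is a $\delta$-embedding with
$$
\delta=R\eps+\frac{2R}{r}\cdot4r\eps=9R\eps\le2^{-\ell}\le\lambda^{-c},
$$
as required.
\end{proof}

\subsection{The tensor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi:(\C^n)^{\otimes k}\to\C^m$ be the $\delta$-embedding of Theorem~\ref{thm:embed}, so that $\delta\le1$. Its matrix is real. Regard the rows as tensors $T_1,\dots,T_m$, so that $\Phi(v)=(\langle v,T_i\rangle)_i$. Then $\|T_i\|_\sigma\le e^\delta$ for all $i$. The standard basis tensors $e_x$ are pure, and therefore
$$
\sum_{i=1}^m\|T_i\|^2=\sum_{x\in[n]^k}\|\Phi(e_x)\|^2\ge e^{-2\delta}n^k.
$$
A longest row $T_i$ thus satisfies
$$
E(T_i)\ge\log_2\frac{e^{-4\delta}n^k}{m}\ge(k-1)\log_2(n)-\log_2(k)-\eta(nk)-6.
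$$
We absorb the constant into $\eta$. Let $T$ be the corresponding row of the integer matrix computed by the network. It is a positive multiple of $T_i$, so it has the same entanglement.

It remains to find $i$. For each vertex of the network, let $\Gamma=XX^*$, where $X$ is the integer matrix computed by the subtree at that vertex. At a leaf, $\Gamma$ is the identity or a coordinate projection. At a vertex that applies the matrix $G$, it is $G\Gamma_1G^*$ or $G(\Gamma_1\otimes\Gamma_2)G^*$, where $\Gamma_1$ and $\Gamma_2$ belong to the children. Bit lengths add along the tree, so all these matrices can be computed in time $(nk)^{O(1)}$. The diagonal of $\Gamma$ at the root lists the squared lengths of the rows, and we choose a largest one.

The description of $T$ consists of the network and the index $i$. An entry is found by evaluating the network on standard basis vectors, which takes time $(nk)^{O(1)}$.
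\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $c$ with $n=o(\log^ck)$. Theorem~\ref{thm:main} produces the description in time $2^{o(k)}$, and each of the $n^k$ entries then takes time $k^{O(1)}$. Finally, $\log_2(n)+\eta(nk)\le(\log k)^{o(1)}$.
\end{proof}

\end{document}
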